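\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\newcommand{\sq}{\mathsf{q}}
\newcommand{\sk}{\mathsf{k}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\Sig}{\mathsf{S}}
\DeclareMathOperator{\poly}{poly}

\title{Causal Language Model Gradients in Subpolynomial Time,\\ Without Bounded Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known almost linear time algorithms for transformer gradients on $n$ tokens assume hidden dimension $O(\log n)$ and attention scores $o(\log n)$. For arbitrary input vectors, restrictions of this kind are believed to be necessary. But a language model reads symbols from a vocabulary. How fast can its gradient be computed? We prove that after $n^{1+o(1)}$ preprocessing of the text, done without seeing the weights, every gradient can be computed deterministically in time $n^{o(1)}$ with error $1/\poly(n)$. This holds for causal transformers with analytic activations, constant depth and a constant number of rotary frequencies, even when the vocabulary, the hidden dimension and the weights are as large as $n^{o(1)}$. More generally, it holds for $m$ layers, $r$ frequencies and norm bound $B\ge\log n$ whenever $m(r+1)\log B=o(\log n)$. Under the Orthogonal Vectors Hypothesis this condition is sharp: with $O(\log n)$ in its place, the problem needs $n^{2-o(1)}$ time. At constant depth, we also distill any text, in one pass, into $n^{o(1)}$ weighted tokens that preserve the loss and gradient of all such models at once. Without positional encoding, the optimal size of such a summary is $2^{\Theta(\sqrt{\log V\log n})}$ for vocabulary size $\log n\le V\le n$ and $B\le\poly(V)$.
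\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

Training a Large Language Model (LLM) on long contexts is expensive because attention compares all pairs of tokens. On a text of length $n$, each layer spends quadratic time in the forward pass and again in the backward pass, and this is repeated at every step of training.

Alman and Song showed that one attention layer \cite{as23} and its gradient \cite{as24} can be approximated in almost linear time $n^{1+o(1)}$. Liang, Sha, Shi, Song and Zhou \cite{lss24} carried this method to multi-layer transformers with causal masks and general losses, with the aim of training LLMs in almost linear time. The low-rank approximation behind these results assumes hidden dimension $d=O(\log n)$ and query and key entries of size $o(\sqrt{\log n})$. The attention weights in a row then agree up to a factor $n^{o(1)}$, so no head can concentrate on a single token of a long context. Conditional lower bounds \cite{as23,as24,ghs25} suggest that such restrictions cannot be avoided.

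Those lower bounds give an attention head $n$ arbitrary vectors. A language model starts from a small set of symbols, and must build all later vectors by attending to prefixes. We show that this difference removes both restrictions, as long as the model has limited ability to resolve positions. It also removes the need to read the text at every step.

\subsection{Key background}

We first say what the input is, and then define the model.

\begin{definition}[Text]\label{def:text}
Let $\Sigma$ be an alphabet of size $V\ge2$, and let $r\ge0$. A token is a pair $x=(a,z)$ of a symbol $a\in\Sigma$ and a position vector $z\in[0,1]^r$. A text is any sequence $X=(x_1,\dots,x_n)$ of tokens.
\end{definition}

The case $r=0$ is a model without positional encoding \cite{kpr23}. Rotary encoding \cite{sal24} and sinusoidal encoding with frequencies $\omega_1,\dots,\omega_r$ correspond to $z_t=((t-1)\omega_l \bmod 1)_{l\in[r]}$. For next-token prediction, a symbol is the pair of an input word and its label, which only squares the alphabet size.

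\begin{definition}[Multi-layer causal transformer]\label{def:model}
Let $\theta$ be the vector of weights. A state is a triple $y=(x,\theta,h)$, where $x$ is a token and $h\in\R^d$. Layer $i\in[m]$ has a set $E_i$ of heads. Head $e$ has query, key and value maps $\sq_e,\sk_e,\sv_e$ from states to $\R^d$, and we put $\kappa_e(y,y'):=\exp\langle\sq_e(y),\sk_e(y')\rangle$. Starting from $y^0_t:=(x_t,\theta,g_0(x_t,\theta))$, layer $i$ computes
\begin{align*}
o_{e,t}:=\frac{\sum_{s\le t}\kappa_e(y^{i-1}_t,y^{i-1}_s)\,\sv_e(y^{i-1}_s)}{\sum_{s\le t}\kappa_e(y^{i-1}_t,y^{i-1}_s)},
\qquad
y^i_t:=\big(x_t,\theta,g_i(y^{i-1}_t,(o_{e,t})_{e\in E_i})\big).
\end{align*}
For a per-token loss $\ell$, the loss of the text is $L(\theta):=\sum_{t=1}^n\ell(y^m_t)$.
\end{definition}

As in \cite{lss24}, the maps $g_i$ collect everything other than attention, such as residual connections, normalization and the MLP.

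\subsection{Our contributions}

Here is the main result for the usual architecture.

\begin{theorem}[Main result, informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Consider pre-norm causal transformers with GELU, SiLU, SwiGLU or tanh activations, cross-entropy loss, constant depth and a constant number of rotary frequencies. Let the vocabulary size, the hidden dimension and the magnitude of the weights be $n^{o(1)}$. Any text of length $n$ can be preprocessed in time $n^{1+o(1)}$ so that afterwards, for any such weights $\theta$, the gradient $\nabla L(\theta)$ is computed in time $n^{o(1)}$ with error $1/\poly(n)$.
\end{theorem}

The algorithm is deterministic and the text is arbitrary. Attention scores may be as large as $n^{o(1)}$, where the low-rank method allows $o(\log n)$. In summary:
\begin{itemize}
\item We compute gradients in subpolynomial time whenever $m(r+1)\log B=o(\log n)$ and the vocabulary and the model have size $n^{o(1)}$ (Theorem~\ref{thm:main}). Here $B\ge\log n$ is polynomial in the dimension and the weights.
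\item At constant depth, we construct one short weighted text on which all of these models have nearly the same loss and gradient as on $X$ (Theorem~\ref{thm:distill}). For $r=0$ we prove a matching lower bound on its size (Theorem~\ref{thm:size}).
\item We show that the product $m(r+1)\log B$ is the right parameter. Once it exceeds a constant multiple of $\log n$, the gradient is as hard as Orthogonal Vectors, even with five symbols (Theorem~\ref{thm:hard}).
\end{itemize}

These results are asymptotic, and the hidden exponents are large. Deployed models with dozens of layers and frequencies do not meet the condition, and unrestricted learned position embeddings are not covered. What the theorems identify is the source of quadratic cost in a language model. Sharp attention and high dimension do not cause it on their own: the model must also be able to tell individual positions apart.

\section{Related Work}

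\paragraph{Attention acceleration.}
The polynomial method of \cite{as23,as24,lss24} extends to rotary attention with bounded entries \cite{as25}. For large entries, subquadratic algorithms are known in constant dimension \cite{ghs25,hc26}, and the problem is conditionally hard in every constructible superconstant dimension \cite{ghs25,sxy26}. Further lower bounds appear in \cite{kwh23,ay25}, and for many layers and heads in \cite{sxyy26}. Some methods quantize the keys \cite{l24} or assume that they form few clusters \cite{zhmk24}. In our setting a clustering property is proved (Lemma~\ref{lem:path}). Streaming algorithms and coresets for attention \cite{cfi26,c26} compress the given keys and values of one head, so their summaries change with the weights.

\paragraph{Transformers on long inputs.}
Hahn \cite{h20} showed that one token has little influence on a softmax transformer, with a constant exponential in the weights. The closest precedent for Theorem~\ref{thm:distill} is due to Izzo, Nichani and Lee \cite{inl25}, who simulate a long string by a short one for models with one or two layers. For two layers, their string depends on the model, and its length is polynomial in $1/\epsilon$ and exponential in the weights. Furuya, de Hoop and Peyr\'e \cite{fhp26} study causal transformers on inputs that are assumed to be H\"older paths.

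\paragraph{Signatures.}
Expanding a causal system in iterated sums of its input goes back to Chen \cite{c57} and Fliess \cite{f81}; see \cite{det20} for the discrete version. Replacing an input by a few weighted paths with the same low-order signature is the idea of cubature on Wiener space \cite{lv04}. Signatures of blocks have been used to design new architectures for long series \cite{msk21,maw24}. We use these ideas to simulate an unmodified transformer.

{\bf Roadmap.} Section~\ref{sec:prelim} fixes the assumptions. Section~\ref{sec:results} states the theorems and the algorithm, and Section~\ref{sec:overview} describes the ideas. Section~\ref{sec:ext} lists consequences, and Section~\ref{sec:conclusion} concludes. Full proofs are in the appendix.

\section{Preliminary}\label{sec:prelim}

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, $(s,s']=\{s+1,\dots,s'\}$, $E_{\le i}=E_1\cup\dots\cup E_i$ and $E=E_{\le m}$. The base of $\log$ is $2$. Positions and weights carry the $\ell_\infty$ norm, vectors in $\C^d$ carry the Euclidean norm, and the norm of a tuple is the largest norm of a component. Two states are compared only when they have the same symbol. On complex vectors, $\langle\cdot,\cdot\rangle$ is bilinear. When a state is an argument of a head in $E_i$, we omit its superscript $i-1$. Throughout, $n\ge4$ and $\epsilon\in(0,1)$.

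\subsection{Probes}

A probe reads a prefix of the text, but no token attends to it.

\begin{definition}[Probe]
For any token $x$ and $t\in[n]$, let $y^0_t(x):=(x,\theta,g_0(x,\theta))$. Define $y^i_t(x)$ by the formulas of Definition~\ref{def:model}, with $x$ as the token and $y^{i-1}_t(x)$ as the querying state. The keys and values remain those of $y^{i-1}_1,\dots,y^{i-1}_t$. In particular $y^i_t(x_t)=y^i_t$.
\end{definition}

\subsection{Regular models}

The \emph{base points} of $\sq_e,\sk_e,\sv_e$, for $e\in E_i$, are the probe states $y^{i-1}_t(x)$. Those of $\ell$ are the states $y^m_t(x)$. Those of $g_i$ are the arguments at which some probe evaluates it.

\begin{definition}[Regularity]\label{def:regular}
Let $B\ge\max\{16,r\}$ be an integer. A model with weights $\theta$ is $B$-regular on $X$ if every layer has at most $B$ heads and the following holds. For each fixed symbol, each of the maps $\sq_e,\sk_e,\sv_e,g_i,\ell$ is holomorphic, bounded in norm by $B$, and $B$-Lipschitz on the set of complex points at distance less than $1/B$ from one of its base points.
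\end{definition}

\begin{lemma}[Standard transformers, informal version of Lemma~\ref{lem:standard}]
The usual pre-norm transformer with smooth activations and weights at most $A\ge1$ in absolute value is $B$-regular on every text, with $B=\poly(m,d,A,\log V)$.
\end{lemma}

\subsection{Cost measure}

Let $P$ bound the cost of evaluating all tokenwise maps for one token and back-propagating through them. We take $P$ to be at least $d|E|$ and at least the number of weights. Our bounds use the quantities
\begin{align*}
V_*:=V\cdot\big(B^m\log(n/\epsilon)\big)^r,\qquad Q:=V_*\cdot B^m\cdot2^{\sqrt{\log V_*\cdot\log(n/\epsilon)}}.
\end{align*}
We count arithmetic operations and evaluations of elementary functions. Numbers with $(Q\log P)^{O(1)}$ bits suffice (Section~\ref{app:time}), and we assume the input numbers are no longer than this. Constants hidden in exponents are absolute unless stated otherwise.

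\section{Main Results}\label{sec:results}

Section~\ref{sec:res_grad} gives the gradient algorithm and Section~\ref{sec:res_distill} the distilled text. Section~\ref{sec:res_limits} gives the lower bounds, and Section~\ref{sec:res_compare} compares with earlier algorithms.

\subsection{Fast gradients for multi-layer transformers}\label{sec:res_grad}

\begin{theorem}[Main result, formal version of Theorem~\ref{thm:informal}]\label{thm:main}
Given a text $X$ and the numbers $m,B,\epsilon$, Algorithm~\ref{alg:main} builds an index in time $n\cdot Q^{O(1)}$. Given afterwards any $m$-layer model with weights $\theta$ that is $B$-regular on $X$, it returns $\wt L$ and $\wt g$ in time $Q^{O(1)}P$, where
\begin{align*}
|\wt L-L(\theta)|\le\epsilon,\qquad\|\wt g-\nabla L(\theta)\|_\infty\le\epsilon.
\end{align*}
Replacing one token of $X$ takes time $Q^{O(1)}$. In particular, if $\epsilon=1/\poly(n)$, $V,P\le n^{o(1)}$, $B\ge\log n$ and
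\begin{align}\label{eq:condition}
m(r+1)\log B=o(\log n),
\end{align}
then preprocessing takes time $n^{1+o(1)}$ and each gradient takes time $n^{o(1)}$.
\end{theorem}

Together with Lemma~\ref{lem:standard}, this gives Theorem~\ref{thm:informal}. If the dimension and the weights are polylogarithmic, it allows $m(r+1)=o(\log n/\log\log n)$.

\begin{algorithm}[!ht]
\caption{Gradient by distillation. See Definitions~\ref{def:param}, \ref{def:class}, \ref{def:load}, \ref{def:sig} and \ref{def:distilled} for the notation.}\label{alg:main}
\begin{algorithmic}[1]
\State {\bf datastructure} \textsc{DistillGrad} \Comment{Theorem~\ref{thm:main}}
\Procedure{Init}{$X,m,B,\epsilon$}
\State Build a balanced binary tree of intervals of $[n]$
\State For each interval, store its signature and its subsequence counts of classes, up to length $k$
\EndProcedure
\Procedure{Grad}{$\theta$}
\State $\mathcal D\gets$ the node of the block $\{1\}$, \quad $s\gets1$
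\While{$s<n$} \Comment{$Q^{O(1)}$ rounds, Lemma~\ref{lem:adaptive}}
\State Run each class as a probe on $\mathcal D$, to get estimates $\wt w_s(c)$ of $w_s(c)$
\State $s'\gets$ the largest index in $\{s,\dots,n\}$ with $\sum_{t\in(s,s']}\wt w_s(c_t)\le\eta/3$
\State If $s'>s$, append the nodes of the block $(s,s']$ to $\mathcal D$
\State If $s'<n$, append the node of the block $\{s'+1\}$ to $\mathcal D$
\State $s\gets s'+1$
\EndWhile
\State \Return the loss on $\mathcal D$ and its gradient, with $\mathcal D$ held fixed \Comment{Lemma~\ref{lem:accuracy}}
\EndProcedure
\State {\bf end datastructure}
\end{algorithmic}
\end{algorithm}

\subsection{One distilled text for all models}\label{sec:res_distill}

A \emph{distilled text} (Definition~\ref{def:distilled}) is a list of tokens, called nodes, with signed weights and an attention mask. The model is run on it with its weights $\theta$ unchanged. Algorithm~\ref{alg:main} assembles a new distilled text for each $\theta$. At a higher price in the depth, one text serves all models.

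\begin{theorem}[Universal distillation]\label{thm:distill}
Given $m,B,\epsilon,n$, one pass over $X$ in time $n\cdot Q^{O(1)}$ produces a distilled text with
\begin{align*}
(V_*B^m\log n)^{O(m)}\cdot2^{O(\sqrt{\log V_*\cdot\log(n/\epsilon)})}
\end{align*}
nodes, and the same expression bounds the memory used. For every $m$-layer model that is $B$-regular on $X$, the loss and every partial derivative on this text are within $\epsilon$ of those on $X$. If $r=0$, the node weights are integers of $O(\log^2(n/\epsilon))$ bits.
\end{theorem}

For constant $m$, under the hypotheses that give $Q=n^{o(1)}$ in Theorem~\ref{thm:main}, there are $n^{o(1)}$ nodes.

\subsection{Matching lower bounds}\label{sec:res_limits}

A \emph{summary} for $(m,B,\epsilon)$ is a bit string, computed from $X$ alone, that determines to error $\epsilon$ the gradient of every model with at most $m$ layers that is $B$-regular on $X$.

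\begin{theorem}[Optimal summary size]\label{thm:size}
Let $r=0$, $\epsilon=1/n$, $\log n\le V\le n$ and $16\le B\le V^{O(1)}$, and let $m\ge1$ be constant. The smallest possible worst-case length of a summary is $2^{\Theta(\sqrt{\log V\log n})}$.
\end{theorem}

The Orthogonal Vectors problem (OV) asks whether two lists of $K$ Boolean vectors contain an orthogonal pair, one vector from each list. The OV Hypothesis implies that this needs time $K^{2-o(1)}$ in dimension $\log^2K$. Several other fine-grained hypotheses, including SETH, have recently been reported false (see \cite{bg26}), so we state the next result as a reduction.

\begin{theorem}[Sharpness of Eq.~\eqref{eq:condition}]\label{thm:hard}
There is an absolute constant $c$ such that the following holds for large $n$. Let $V=5$, $m\ge3$, $r\ge0$ and $B\ge\log^cn$, with $m(r+1)\log B\ge c\log n$.
\begin{itemize}
\item {\bf Part 1.} There is an explicit model with at most $m$ layers, at most $r$ frequencies and $P=\log^{O(1)}n$ for which OV on $n/\log^3n$ vectors of dimension $\log^2n$ reduces, in time $n\log^{O(1)}n$, to approximating one partial derivative within $1/3$ on a text of length $n$ on which the model is $B$-regular. Under the OV Hypothesis, preprocessing and one gradient therefore need time $n^{2-o(1)}$ in total.
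\item {\bf Part 2.} Unconditionally, a summary for $(m,B,1/3)$ needs $\Omega(n/\log^3n)$ bits.
\end{itemize}
\end{theorem}

The lower bounds are for the class of regular models, and their tokenwise maps are explicit elementary functions. If $r\log B\ge c\log n$, the model in Part 1 can be taken to be an attention-only rotary transformer with two layers.

\subsection{Beyond the previous work}\label{sec:res_compare}

The table compares gradient algorithms with error $1/\poly(n)$.
\begin{center}
\begin{tabular}{llllll}
\hline
 & input & layers & dimension & scores & time per gradient\\
\hline
\cite{as24} & any vectors & one & $O(\log n)$ & $o(\log n)$ & $n^{1+o(1)}$\\
\cite{lss24} & any vectors & several & $O(\log n)$ & $o(\log n)$ & $n^{1+o(1)}$\\
\cite{ghs25} & any vectors & one & $O(1)$ & $\poly(n)$ & $n^{2-1/d+o(1)}$\\
Theorem~\ref{thm:informal} & text, $r=O(1)$ & $O(1)$ & $n^{o(1)}$ & $n^{o(1)}$ & $n^{o(1)}$, after indexing\\
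\hline
\end{tabular}
\end{center}
Our inputs are more restricted, so the earlier theorems are not special cases of ours. On texts, however, those algorithms give no truly subquadratic bound once the dimension and the scores are as large as $\log^2n$. There we obtain almost linear time for the first gradient and subpolynomial time for each later one.

\section{Technical Overview}\label{sec:overview}

\subsection{Hidden states travel a short distance}

The obvious bound on the attention paid to token $t$ is $\exp(2B^2)/t$, which is useless for large weights. Indeed one token can change everything. We show that this cannot happen often.

Follow a fixed probe as the text grows. If it pays attention $\alpha$ to the newest token, that token raises the logarithm of its softmax denominator by at least $\alpha$. This logarithm has range $\ln n+2B^2$, and it can fall only when the query moves. The query in turn moves only when lower layers pay attention to new tokens. The potential is the one familiar from exponential weights, and an induction over layers gives the following.

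\begin{lemma}[Total novelty, informal version of Lemma~\ref{lem:path}]
Over the whole text, the total attention that a probe pays to the newest token is at most $B^{O(m)}\log n$. The same holds for the distance that its state travels.
\end{lemma}

So the text splits into few blocks, each of which is a single token or has a tiny total effect.

\subsection{Replacing a block by short words}

Freezing the states inside each block would need $\poly(1/\epsilon)$ blocks. Instead we give each token of a block a complex mass, and show that the states are holomorphic in the masses over a large domain. Inclusion--exclusion writes a state as a sum, over subsets of the earlier tokens in its block, of their joint effects. By Cauchy's estimate, subsets of size $j$ contribute $2^{-\tau j}$ in total, where $2^{-\tau}$ measures the effect of the block.

The joint effect of a subset depends only on the word that it spells. Hence the block acts like a signed combination of the words of length at most $k$, and the coefficients are subsequence counts that do not involve the model. There are about $V_*^{O(k)}$ words and about $2^\tau$ blocks, and we need $\tau k\approx\log(n/\epsilon)$. Balancing these gives the square root in $Q$. Positions are handled by polynomial interpolation.

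\subsection{Error propagation analysis}

The coefficients can be as large as $n^k$, so we cannot track the error of each node. We compare instead with a hybrid run, in which the true tokens of one block follow the distilled earlier blocks. The expansion is valid whatever prefix it starts from. As a result, the error made in a block is a tiny fraction of that block's own share of the softmax denominator. Errors then grow from layer to layer, but not from block to block. The argument allows complex weights $\theta$, so one more Cauchy estimate gives the gradient.

\section{Extensions}\label{sec:ext}

The following statements assume the hypotheses of the last sentence of Theorem~\ref{thm:main}.

\paragraph{Whole training runs.}
The guarantee holds for all regular weights, so they may be chosen adaptively. As long as the iterates stay $B$-regular, $S$ steps of a gradient method on $X$ cost $n^{1+o(1)}+S\cdot n^{o(1)}$. Each step uses a gradient that is accurate at its own iterate.

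\paragraph{Inference.}
To obtain $y^m_t$, run the loop of Algorithm~\ref{alg:main} on the first $t-1$ tokens and append the block $\{t\}$. By Lemma~\ref{lem:hybrid}, the last node has the right state up to error $\epsilon$. So any one prediction costs $n^{o(1)}$, also after an edit of the text.

\paragraph{Prompt tuning.}
A soft prompt of $n^{o(1)}$ vectors is a set of new symbols whose embeddings belong to $\theta$. Its gradient is part of $\wt g$.

\paragraph{Local mixing.}
Convolutions or local attention placed before the first global layer, with total receptive field $w$, can be absorbed into $g_0$ by taking the last $w$ words as the symbol. This replaces $V$ by about $V^w$.

\section{Conclusion}\label{sec:conclusion}

For causal language models of subpolynomial size, the cost of a gradient is governed by $m(r+1)\log B$. When this is $o(\log n)$, a gradient takes subpolynomial time after one almost linear pass over the text. When it is a large multiple of $\log n$, the model can address single positions and the problem is OV-hard. Our proof uses analyticity, so it does not cover ReLU. It would be interesting to find the best dependence on depth in Theorem~\ref{thm:distill}, and to measure the total novelty of trained models.

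\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

{\bf Roadmap.} Section~\ref{app:prelim} sets the parameters and proves two local estimates. Section~\ref{app:path} bounds the total novelty. Section~\ref{app:distill} defines the distilled text and bounds its error. Section~\ref{app:partition} finds the blocks and proves Theorems~\ref{thm:main} and \ref{thm:distill}. Section~\ref{app:lower} proves Theorems~\ref{thm:size} and \ref{thm:hard}. Section~\ref{app:standard} treats the standard architecture. In Sections~\ref{app:prelim}--\ref{app:partition}, the model with real weights $\theta$ is $B$-regular on $X$.

\section{Preliminary on Parameters and Stability}\label{app:prelim}

\subsection{Parameters}

\begin{definition}[Parameters]\label{def:param}
We put $R:=B^3$, $\Lambda:=R^{3m}$, $\rho:=\Lambda^{-2}$, $\delta:=\epsilon\rho^3/n$, and
\begin{align*}
k:=\Big\lceil\sqrt{\log(n/\epsilon)/\log V_*}\Big\rceil,\qquad
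\tau:=\lceil\log(8/\delta)/k\rceil,\qquad
\eta:=2^{-\tau}\rho/6,\qquad
G:=\tau k+2kr.
\end{align*}
\end{definition}

We often use $\Lambda\rho\le R^{-3}$ and $2^{-\tau k}\le\delta/8$.

\begin{definition}[Classes and letters]\label{def:class}
Partition $[0,1]^r$ into $\rho^{-r}$ cubes of side $\rho$.
\begin{itemize}
\item A class is a token whose position is the center of a cube. The set of classes is $\cC$. The class of $(a,z)$ has symbol $a$ and lies in the cube of $z$. We write $c_t$ for the class of $x_t$.
\item Identify each cube with $[-1,1]^r$, and place in it the grid $\{\cos(\pi l/(G-1)):0\le l<G\}^r$. A letter is a class together with a grid point of its cube. We view it as a token at that grid point. The set of letters is $\Gamma$.
\item If a letter $\sigma$ and a token $x$ have the same class, $\psi_\sigma(x)$ is the tensor Lagrange polynomial of the grid point of $\sigma$, evaluated at the position of $x$. Otherwise $\psi_\sigma(x):=0$.
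\end{itemize}
For $r=0$, classes and letters are just symbols, and $\psi_\sigma(x)={\bf1}[\sigma=x]$.
\end{definition}

\begin{fact}\label{fac:size}
We have $|\cC|\le|\Gamma|\le V_*^{O(1)}$. Each of $|\Gamma|^k$, $\Lambda$, $1/\eta$ and $\log(n/\epsilon)$ is at most $Q^{O(1)}$.
\end{fact}
\begin{proof}
We have $|\Gamma|=V(G/\rho)^r$, and $G/\rho\le(B^m\log(n/\epsilon))^{O(1)}$ since $r\le B$. Let $S=\sqrt{\log V_*\log(n/\epsilon)}$. Then $V_*^k\le V_*2^S$, $2^\tau\le16\rho^{-3}2^S$ and $\log(n/\epsilon)\le S^2$.
\end{proof}

\subsection{Local estimates}

We keep the denominator and the numerator of a head in one vector of $\C\times\C^d$:
\begin{align*}
\mu_e(y,y'):=\kappa_e(y,y')\cdot(1,\sv_e(y')/B),\qquad
M_{e,t}(y):=\sum_{s\le t}\mu_e(y,y_s),\qquad
Z_{e,t}(y):=\sum_{s\le t}\kappa_e(y,y_s).
\end{align*}
Thus $\|\mu_e\|=|\kappa_e|$, and a sum $M=(M_0,M_1)$ gives the head output $BM_1/M_0$.

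\begin{lemma}[Local stability]\label{lem:local}
Let $y=y^{i-1}_t(x)$ and $y'=y^{i-1}_{t'}(x')$ be probe states.
\begin{itemize}
\item {\bf Part 1.} Let $e\in E_i$ and $\kappa=\kappa_e(y,y')$. On complex pairs within distance $1/R$ of $(y,y')$, the map $\mu_e$ is holomorphic and $R\kappa$-Lipschitz, and $\kappa/2\le\|\mu_e\|\le2\kappa$.
\item {\bf Part 2.} Consider the map that sends a state and sums $(M_e)_{e\in E_i}$ to the next state. Measure $M_e$ in units of $Z_{e,t}(y)$. Within distance $1/R$ of $(y,(M_{e,t}(y))_{e\in E_i})$, this map is holomorphic and $R$-Lipschitz.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} The score $\langle\sq_e,\sk_e\rangle$ is $2B^2$-Lipschitz, so it stays within $2B^2/R\le1/8$ of $\ln\kappa$. This gives the bounds on $\|\mu_e\|$. The map $\sv_e/B$ is $1$-Lipschitz, so $\mu_e$ has Lipschitz constant at most $2\kappa(2B^2+1)\le R\kappa$.

{\bf Proof of Part 2.} Rescale so that $Z_{e,t}(y)=1$. Sums $M,M'$ in the ball satisfy $|M_0|\ge1/2$ and $\|M'_1/M'_0\|\le3$. The identity
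\begin{align*}
\frac{M_1}{M_0}-\frac{M'_1}{M'_0}=\frac{(M_1-M'_1)-(M'_1/M'_0)(M_0-M'_0)}{M_0}
\end{align*}
shows that the head output is $8B$-Lipschitz. It therefore stays within $8B/R\le1/(2B)$ of its base value, so $g_i$ can be applied. The composition has Lipschitz constant at most $8B^2\le R$.
\end{proof}

\section{Total Movement of the Hidden States}\label{app:path}

\begin{definition}[Novelty]
For $t\ge2$, let $\alpha_{e,t}(x):=\kappa_e(y_t(x),y_t)/Z_{e,t}(y_t(x))$ be the attention that the probe $x$ pays to the newest token. The novelty of an interval $I\subseteq(1,n]$ is $\alpha(I):=\sum_{t\in I}\sum_{c\in\cC}\sum_{e\in E}\alpha_{e,t}(c)$.
\end{definition}

\begin{lemma}[Total novelty]\label{lem:path}
Let $x=(a,z)$ and $x'=(a,z')$ be tokens.
\begin{itemize}
\item {\bf Part 1.} For $t\ge1$, $\|y^i_t(x)-y^i_t(x')\|\le\Lambda\|z-z'\|$.
\item {\bf Part 2.} For $t\ge2$, $\|y^i_t(x)-y^i_{t-1}(x)\|\le\Lambda\sum_{e\in E_{\le i}}\alpha_{e,t}(x)$.
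\item {\bf Part 3.} $\sum_{t=2}^n\sum_{e\in E}\alpha_{e,t}(x)\le\Lambda\ln n$. Hence $\alpha((1,n])\le|\cC|\Lambda\ln n$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix real keys and values of norm at most $B$, and vary the query over $\R^d$. The Jacobian of the head output is the covariance of the values and keys under the softmax distribution, so its operator norm is at most $B^2$. The gradient of the log-denominator is the mean key, of norm at most $B$. As functions of the querying state, the output is thus $B^3$-Lipschitz and the log-denominator is $B^2$-Lipschitz.

{\bf Proof of Part 1.} The distance is at most $B\|z-z'\|$ at layer $0$, and each layer multiplies it by at most $B^4$. Finally $B^{4m+1}\le\Lambda$.

{\bf Proof of Part 2.} Write $D^i_t:=\|y^i_t(x)-y^i_{t-1}(x)\|$, so $D^0_t=0$. Let $e\in E_i$. To pass from time $t-1$ to time $t$, first move the query and then add token $t$. The first step changes the output by at most $B^3D^{i-1}_t$. The second is a convex combination that gives the new value weight $\alpha_{e,t}(x)$, so it changes the output by at most $2B\alpha_{e,t}(x)$. Applying $g_i$,
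\begin{align}\label{eq:move}
D^i_t\le B^4D^{i-1}_t+2B^2\sum_{e\in E_i}\alpha_{e,t}(x).
\end{align}
Unrolling this proves Part 2.

{\bf Proof of Part 3.} Adding token $t$ divides the denominator by $1-\alpha_{e,t}(x)$. The same two steps therefore give
\begin{align}\label{eq:potential}
\Big|\ln\frac{Z_{e,t}(y_t(x))}{Z_{e,t-1}(y_{t-1}(x))}-\ln\frac1{1-\alpha_{e,t}(x)}\Big|\le B^2D^{i-1}_t.
\end{align}
Put $D^i:=\sum_{t\ge2}D^i_t$ and $A_i:=\sum_{t\ge2}\sum_{e\in E_i}\alpha_{e,t}(x)$. All denominators lie in $[\exp(-B^2),n\exp(B^2)]$, and $\alpha\le\ln\frac1{1-\alpha}$. Summing Eq.~\eqref{eq:potential} over $t$ and over the at most $B$ heads of the layer,
\begin{align*}
A_i\le B(\ln n+2B^2+B^2D^{i-1})\le3B^3(\ln n+D^{i-1}).
\end{align*}
Summing Eq.~\eqref{eq:move} over $t$ now gives
\begin{align*}
\ln n+D^i\le(1+B^4+6B^5)(\ln n+D^{i-1})\le B^6(\ln n+D^{i-1}).
\end{align*}
So $A_i\le3B^{6i-3}\ln n$, and $\sum_iA_i\le B^{6m}\ln n\le\Lambda\ln n$.
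\end{proof}

Novelty depends on the states inside an interval. The next quantity depends only on the states at its left end and on how often each class occurs in it.

\begin{definition}[Load and good partitions]\label{def:load}
For $s\ge1$, $c'\in\cC$ and $I=(s,s']$, let
\begin{align*}
w_s(c'):=\sum_{c\in\cC}\sum_{e\in E}\frac{\kappa_e(y_s(c),y_s(c'))}{Z_{e,s}(y_s(c))},\qquad w(I):=\sum_{t\in I}w_s(c_t).
\end{align*}
We call $w(I)$ the load of $I$. A partition of a prefix of $[n]$ into intervals, called blocks, is good if its first block is $\{1\}$ and every block of size at least two has load at most $\eta$.
\end{definition}

\begin{lemma}[Small novelty gives small load]\label{lem:load}
If $I=(s,s']$ with $s\ge1$ and $\alpha(I)\le\rho$, then $w(I)\le4\alpha(I)$.
\end{lemma}
\begin{proof}
Let $t\in I$ and $c\in\cC$. By Parts 1 and 2 of Lemma~\ref{lem:path}, at every layer,
\begin{align*}
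\|y_t(c)-y_s(c)\|\le\Lambda\rho,\qquad\|y_t-y_s(c_t)\|\le2\Lambda\rho\le1/R.
\end{align*}
So $\kappa_e(y_s(c),y_s(c_t))\le2\kappa_e(y_t(c),y_t)$ by Lemma~\ref{lem:local}. Summing Eq.~\eqref{eq:potential} over $(s,t]$ gives
\begin{align*}
\ln Z_{e,t}(y_t(c))-\ln Z_{e,s}(y_s(c))\le2\rho+B^2\Lambda\rho\le\ln2.
\end{align*}
Hence the term $(c,e)$ of $w_s(c_t)$ is at most $4\alpha_{e,t}(c)$.
\end{proof}

\section{The Distilled Text}\label{app:distill}

\subsection{Key concepts}

\begin{definition}[Signature and weights]\label{def:sig}
Let $I$ be an interval and $u=u_1\cdots u_j$ a word over $\Gamma$. We put
\begin{align*}
\Sig_I(u):=\sum_{t_1<\dots<t_j\text{ in }I}\ \prod_{l=1}^j\psi_{u_l}(x_{t_l}).
\end{align*}
The word is admissible for $I$ if $1\le j\le k$ and the classes of its letters form a subsequence of $(c_t)_{t\in I}$. For an admissible word $v$, let
\begin{align*}
\lambda_I(v):=\sum_{u\text{ admissible}}(-1)^{|u|-|v|}N(u,v)\,\Sig_I(u),
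\end{align*}
where $N(u,v)$ counts the occurrences of $v$ as a subsequence of $u$ that use the last letter of $u$.
\end{definition}

If $1\le|u|\le k$ and $u$ is not admissible, then $\Sig_I(u)=0$. For $r=0$, $\Sig_I(u)$ is the number of occurrences of $u$ as a subsequence. If $J$ directly follows $I$, splitting the index tuple gives Chen's identity
\begin{align}\label{eq:chen}
\Sig_{I\cup J}(u)=\sum_{u=u'u''}\Sig_I(u')\,\Sig_J(u''),
\end{align}
where the empty word has signature $1$.

\begin{definition}[Distilled text]\label{def:distilled}
A partition into blocks defines the following nodes $\nu$, with weights $\lambda_\nu$.
\begin{itemize}
\item A block $\{t\}$ has one node, with token $x_t$ and weight $1$. Its only ancestor is itself.
\item A larger block $I$ has one node for each admissible word $u$. Its token is the last letter of $u$ and its weight is $\lambda_I(u)$. Its ancestors are the nodes of the nonempty prefixes of $u$, including $u$.
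\end{itemize}
The model computes node states $\wt y^i_\nu$ as in Definition~\ref{def:model}, except that head $e$ of node $\nu$ uses the sum
\begin{align*}
\sum_{\nu'\text{ in earlier blocks}}\lambda_{\nu'}\,\mu_e(\wt y_\nu,\wt y_{\nu'})+\sum_{\nu'\text{ ancestor of }\nu}\mu_e(\wt y_\nu,\wt y_{\nu'}).
\end{align*}
The distilled loss is $\wt L:=\sum_\nu\lambda_\nu\ell(\wt y^m_\nu)$.
\end{definition}

For the rest of this section, fix a good partition and complex weights $\theta'$ with $\|\theta'-\theta\|\le\rho^2$. The symbols $y_t$, $y_t(x)$, $M_{e,t}$, $Z_{e,t}$ and $w_s$ still refer to the real weights $\theta$. We consider three runs with weights $\theta'$:
\begin{itemize}
\item the exact run on $X$, with states $\wh y_t$;
\item the run on the distilled text, with states $\wt y_\nu$;
\item the hybrid run, with states $\ov y_t$. Here token $x_t$ attends to the weighted nodes $\wt y_\nu$ of the earlier blocks and, with weight $1$, to the states $\ov y_{t'}$ with $t'\le t$ in its own block.
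\end{itemize}
A state is \emph{defined} if, in computing it, no denominator vanishes and all maps are evaluated in the sets of Definition~\ref{def:regular}. Defined states are holomorphic in $\theta'$.

\begin{definition}[Faithful block]\label{def:faithful}
A block $I$ is faithful if the following holds for every $i\in\{0,\dots,m\}$. Let $\Omega_t$ be the closed complex ball of radius $1/R$ around $y^i_t$. The node states and hybrid states of $I$ at layer $i$ are defined and lie in $\bigcup_{t\in I}\Omega_t$. Moreover, for every vector-valued $\phi$ that is holomorphic near this union and has norm at most $A_t$ on $\Omega_t$,
\begin{align*}
\Big\|\sum_{\nu\text{ of }I}\lambda_\nu\phi(\wt y^i_\nu)-\sum_{t\in I}\phi(\ov y^i_t)\Big\|\le\frac\delta2\sum_{t\in I}A_t.
\end{align*}
\end{definition}

Suppose that $[s]$ is a union of faithful blocks, and that $Y$ is within $1/R$ of a probe state $y$ entering the layer of $e$. Take $\phi=\mu_e(Y,\cdot)$. Lemma~\ref{lem:local} allows $A_t=2\kappa_e(y,y_t)$, and summing over the blocks gives
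\begin{align}\label{eq:prefix}
\Big\|\sum_{\nu\text{ of }[s]}\lambda_\nu\mu_e(Y,\wt y_\nu)-\sum_{t\le s}\mu_e(Y,\ov y_t)\Big\|\le\delta Z_{e,s}(y).
\end{align}
This bound does not involve the number of blocks.

\subsection{Error propagation across layers}

\begin{lemma}[Hybrid run]\label{lem:hybrid}
Suppose that all blocks before the block $I$ are faithful. Then for all $t\le\max I$ and all $i$, the states $\wh y^i_t$ and $\ov y^i_t$ are defined, and
\begin{align*}
\|\wh y^i_t-y^i_t\|\le\Lambda\rho^2,\qquad\|\ov y^i_t-\wh y^i_t\|\le\Lambda\delta,\qquad\|\ov y^i_t-y^i_t\|\le\rho.
\end{align*}
\end{lemma}
\begin{proof}
The third bound follows from the first two. Let $\beta_i$ and $\gamma_i$ be the maxima over $t$ of the first two distances. Then $\beta_0\le B\rho^2$ and $\gamma_0=0$. Assume the lemma up to layer $i-1$, fix $e\in E_i$ and $t$, and write $Z=Z_{e,t}(y_t)$.

By Part 1 of Lemma~\ref{lem:local}, the exact sum $\sum_{t'\le t}\mu_e(\wh y_t,\wh y_{t'})$ is within $R\beta_{i-1}Z$ of $M_{e,t}(y_t)$. By Eq.~\eqref{eq:prefix}, the hybrid sum is within $\delta Z$ of $\sum_{t'\le t}\mu_e(\ov y_t,\ov y_{t'})$, which is within $R\gamma_{i-1}Z$ of the exact sum. These deviations total less than $Z/R$. Part 2 of Lemma~\ref{lem:local} thus applies to both runs, and gives
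\begin{align*}
\beta_i\le R^2\beta_{i-1},\qquad\gamma_i\le R^2\gamma_{i-1}+R\delta.
\end{align*}
Hence $\beta_i\le BR^{2i}\rho^2\le\Lambda\rho^2$ and $\gamma_i\le2R^{2i-1}\delta\le\Lambda\delta$.
\end{proof}

\subsection{Tokens with complex masses}

\begin{lemma}[Runs with masses]\label{lem:mass}
Suppose that $[s]$, with $s\ge1$, is a union of faithful blocks. Write $F_e(Y):=\sum_{\nu\text{ of }[s]}\lambda_\nu\mu_e(Y,\wt y_\nu)$.
\begin{itemize}
\item {\bf Part 1.} Let $I=(s,s']$ have load at most $\eta$. For $t\in I$, let $\xi_t$ be a token with complex position, within distance $\rho$ of $c_t$. Let $p\in\C^I$ satisfy $\sum_{t\in I}|p_t|w_s(c_t)\le\rho$. Compute states $Y^i_t$ for the tokens $\xi_t$ with weights $\theta'$, using the sums
\begin{align}\label{eq:mass}
F_e(Y_t)+\sum_{s<t'<t}p_{t'}\mu_e(Y_t,Y_{t'})+\mu_e(Y_t,Y_t).
\end{align}
Then $Y^i_t$ is defined, is holomorphic in $(p,\xi)$, and satisfies $\|Y^i_t-y^i_s(c_t)\|\le\Lambda\rho$.
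\item {\bf Part 2.} Run a class $c$ using only the sums $F_e$. Its states are within $\Lambda\rho$ of $y^i_s(c)$, and its denominators differ from $Z_{e,s}(y_s(c))$ by at most a $1/R$ fraction.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} Let $\beta_i:=(2R^2)^iB\rho$, so that $\rho\le\beta_i\le\Lambda\rho$. We show by induction that $\|Y^i_t-y^i_s(c_t)\|\le\beta_i$ for all $t\in I$. This holds for $i=0$. Let $e\in E_i$ and $Z=Z_{e,s}(y_s(c_t))$. First,
\begin{align*}
\|F_e(Y_t)-M_{e,s}(y_s(c_t))\|
\le\delta Z+\sum_{t'\le s}\|\mu_e(Y_t,\ov y_{t'})-\mu_e(y_s(c_t),y_{t'})\|
\le(\delta+R\beta_{i-1})Z,
\end{align*}
where the first step is Eq.~\eqref{eq:prefix}, and the second uses Lemmas~\ref{lem:local} and \ref{lem:hybrid}. Next, for every $t'\in I$,
\begin{align*}
\|\mu_e(Y_t,Y_{t'})\|\le2\kappa_e(y_s(c_t),y_s(c_{t'}))\le2w_s(c_{t'})Z.
\end{align*}
So the last two terms of Eq.~\eqref{eq:mass} have total norm at most $(2\rho+2\eta)Z$. The whole sum is therefore within $2R\beta_{i-1}Z<Z/R$ of $M_{e,s}(y_s(c_t))$. By Part 2 of Lemma~\ref{lem:local}, $Y^i_t$ is defined and within $2R^2\beta_{i-1}=\beta_i$ of $y^i_s(c_t)$. It is a composition of holomorphic maps.

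{\bf Proof of Part 2.} Repeat the argument without the last two terms of Eq.~\eqref{eq:mass}.
\end{proof}

\subsection{Expansion in short words}

\begin{lemma}\label{lem:faithful}
Every block of a good partition is faithful.
\end{lemma}
\begin{proof}
We use induction over the blocks. Suppose that those before $I$ are faithful. If $I=\{t\}$, its node state is $\ov y_t$, and Lemma~\ref{lem:hybrid} finishes the proof. Otherwise $I=(s,s']$ has load at most $\eta$. Write $w_t:=w_s(c_t)>0$, and fix $i$, $\phi$ and $A_t$ as in Definition~\ref{def:faithful}.

{\bf Step 1: All relevant states come from Lemma~\ref{lem:mass}.}
With the true tokens and all masses equal to $1$, we have $Y_t=\ov y_t$. Lemmas~\ref{lem:hybrid} and \ref{lem:mass} then show that, for all allowed $(p,\xi)$,
\begin{align*}
\|Y^i_t-y^i_t\|\le\|Y^i_t-\ov y^i_t\|+\|\ov y^i_t-y^i_t\|\le2\Lambda\rho+\rho<1/R.
\end{align*}
So $f_t(p,\xi):=\phi(Y^i_t)$ is holomorphic, with norm at most $A_t$.

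Let $u$ be an admissible word whose classes occur at $t_1<\dots<t_j$. Take $\xi_{t_l}=u_l$, with mass $1$ at $t_1,\dots,t_{j-1}$ and mass $0$ elsewhere. Tokens of mass $0$ affect no other token, so $Y_{t_j}$ is the state $\wt y_u$ of the node $u$. In particular $\wt y^i_u$ is defined and lies in $\Omega_{t_j}$.

{\bf Step 2: Inclusion--exclusion.}
For $t\in I$ and $S\subseteq(s,t-1]$, define
\begin{align*}
\Delta_{S,t}(\xi):=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f_t({\bf1}_T,\xi)=\int_{[0,1]^S}\Big(\prod_{t'\in S}\frac{\partial}{\partial p_{t'}}\Big)f_t(p,\xi)\,\mathrm dp,
\end{align*}
where the masses outside $S$ are $0$. This depends only on the tokens $\xi_{t'}$ with $t'\in S\cup\{t\}$. By M\"obius inversion, at the true tokens $x$,
\begin{align}\label{eq:mobius}
\phi(\ov y^i_t)=\sum_{S\subseteq(s,t-1]}\Delta_{S,t}(x).
\end{align}
Let $|S|=j\ge1$. Around any $p\in[0,1]^S$, take the polydisc with radii $\rho/(2jw_{t'})$ for $t'\in S$. On it, $\sum_{t'}|p_{t'}|w_{t'}\le\eta+\rho/2\le\rho$. Cauchy's estimate gives, for all allowed $\xi$,
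\begin{align*}
\|\Delta_{S,t}(\xi)\|\le A_tb_S,\qquad b_S:=\prod_{t'\in S}\frac{2jw_{t'}}\rho.
\end{align*}
This also holds for $S=\emptyset$, with $b_\emptyset=1$. Since $\sum_{t'\in I}w_{t'}\le\eta$ and $j^j\le3^jj!$,
\begin{align}\label{eq:decay}
\sum_{|S|=j}b_S\le\frac{(2j\eta/\rho)^j}{j!}\le(6\eta/\rho)^j=2^{-\tau j}.
\end{align}
Dropping the terms with $|S|\ge k$ from Eq.~\eqref{eq:mobius} thus costs at most $2\cdot2^{-\tau k}A_t$.

{\bf Step 3: Interpolating the positions.}
This step is exact for $r=0$. Let $r\ge1$ and $|S|<k$. In the cube coordinates of Definition~\ref{def:class}, $\Delta_{S,t}$ is a function of $J\le kr$ variables that is holomorphic and bounded by $A_tb_S$ on the polydisc of radius $2$. Its Taylor coefficient with multi-index $\mathbf a$ has norm at most $A_tb_S2^{-|\mathbf a|}$.

Grid interpolation reproduces the monomials whose exponents are all less than $G$. For any other monomial, its error on $[-1,1]^J$ is at most $2$. Indeed, $\cos^a\vartheta$ is a convex combination of the functions $\cos(l\vartheta)$, and on the grid each of these agrees with one having $0\le l<G$. So the interpolant of a monomial is bounded by $1$. The interpolation error of $\Delta_{S,t}$ is therefore at most
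\begin{align*}
2A_tb_S\cdot J2^{J-G}\le A_tb_S2^{2kr-G}=A_tb_S2^{-\tau k}.
\end{align*}
By Eq.~\eqref{eq:decay}, these errors sum over $S$ to at most $2\cdot2^{-\tau k}A_t$.

{\bf Step 4: Grouping by words.}
Write $S\cup\{t\}=\{t_1<\dots<t_j\}$. The interpolant of $\Delta_{S,t}$ at the true tokens is $\sum_u\Delta(u)\prod_l\psi_{u_l}(x_{t_l})$, where $u$ ranges over the words with classes $c_{t_1},\dots,c_{t_j}$ and, by Step 1,
\begin{align*}
\Delta(u)=\sum_v(-1)^{|u|-|v|}N(u,v)\,\phi(\wt y^i_v).
\end{align*}
This does not depend on $t_1,\dots,t_j$. Summing the interpolants over all $t\in I$ and $|S|<k$ gives
\begin{align*}
\sum_{u\text{ admissible}}\Sig_I(u)\Delta(u)=\sum_{v\text{ admissible}}\lambda_I(v)\phi(\wt y^i_v).
\end{align*}
By Steps 2 and 3, this differs from $\sum_{t\in I}\phi(\ov y^i_t)$ by at most $4\cdot2^{-\tau k}\sum_tA_t\le\frac\delta2\sum_tA_t$.
\end{proof}

\subsection{Putting everything together}

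\begin{lemma}[Accuracy of the distilled text]\label{lem:accuracy}
For a good partition of $[n]$, we have $|\wt L(\theta)-L(\theta)|\le\epsilon/2$ and $\|\nabla\wt L(\theta)-\nabla L(\theta)\|_\infty\le\epsilon/2$.
\end{lemma}
\begin{proof}
For every complex $\theta'$ with $\|\theta'-\theta\|\le\rho^2$,
\begin{align*}
|\wt L(\theta')-L(\theta')|\le\frac{\delta nB}2+\sum_{t=1}^n|\ell(\ov y^m_t)-\ell(\wh y^m_t)|\le2nB\Lambda\delta\le\frac{\epsilon\rho^2}2,
\end{align*}
where the first step is Lemma~\ref{lem:faithful} with $\phi=\ell$, the second is Lemma~\ref{lem:hybrid}, and the third uses $4B\Lambda\rho\le1$. Both losses are holomorphic on this polydisc. Cauchy's estimate in each coordinate bounds the gradient error.
\end{proof}

\section{Finding the Blocks}\label{app:partition}

\subsection{Blocks adapted to the weights}

In Algorithm~\ref{alg:main}, $\wt w_s$ is given by the formula of Definition~\ref{def:load}, using the states and denominators of Part 2 of Lemma~\ref{lem:mass} with $\theta'=\theta$.

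\begin{lemma}[Adaptive partition]\label{lem:adaptive}
The procedure \textsc{Grad} produces a good partition in at most $1+36|\cC|\Lambda\ln n/\eta$ rounds.
\end{lemma}
\begin{proof}
Suppose that the partition of $[s]$ built so far is good. By Lemmas~\ref{lem:faithful}, \ref{lem:mass} and \ref{lem:local}, each numerator in $\wt w_s$ is correct within a factor $2$, and each denominator within a factor $1\pm1/R$. So $w_s(c)/3\le\wt w_s(c)\le3w_s(c)$. The next block $(s,s']$ then has load at most $\eta$, and the partition stays good.

In each round but the last, $s'<n$. By maximality, $(s,s'+1]$ has load more than $\eta/9$. Since $\eta/36\le\rho$, Lemma~\ref{lem:load} shows that its novelty exceeds $\eta/36$. These intervals are disjoint, and the total novelty is at most $|\cC|\Lambda\ln n$ by Lemma~\ref{lem:path}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:time}

\begin{proof}
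{\bf Proof of running time.} Each table in the tree has $Q^{O(1)}$ entries by Fact~\ref{fac:size}. Two tables are merged in time $Q^{O(1)}$ by Eq.~\eqref{eq:chen}, which also holds for the subsequence counts of classes. Building the tree takes $O(n)$ merges. Replacing a token, or finding the table of any interval, takes $O(\log n)$ merges.

The table of a block gives its admissible words and their weights in time $Q^{O(1)}$. The class counts give $s'$ by binary search. By Lemma~\ref{lem:adaptive}, there are $Q^{O(1)}$ rounds and $Q^{O(1)}$ nodes. Evaluating attention on these nodes directly, running the probes and back-propagating take time $Q^{O(1)}P$. Under the hypotheses of the last sentence of the theorem, $\log V_*$ and $m\log B$ are $o(\log n)$, so $Q=n^{o(1)}$.

{\bf Proof of error bound.} In exact arithmetic, Lemmas~\ref{lem:adaptive} and \ref{lem:accuracy} give error $\epsilon/2$.

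{\bf Proof of precision bound.} The values $\psi_\sigma(x_t)$, the signatures and the node weights have magnitude $2^{Q^{O(1)}}$, and the weights are obtained by $O(\log n)$ rounds of sums and products. The distilled run has $O(m)$ stages. Its denominators have modulus at least $\exp(-B^2)/2$, and the arguments of its tokenwise maps lie within $1/(2B)$ of base points. Each stage is therefore holomorphic and bounded by $2^{Q^{O(1)}}$ within distance $2^{-Q^{O(1)}}$ of its input. Cauchy's estimate bounds its first two derivatives by $2^{Q^{O(1)}}$. So the forward and backward passes amplify rounding errors by at most $2^{Q^{O(1)}}P^{O(m)}$. With $(Q\log P)^{O(1)}$ bits, rounding adds less than $\epsilon/2$ to the output and preserves the factor $3$ in Lemma~\ref{lem:adaptive}.
\end{proof}

\subsection{Blocks that work for all weights}

To \emph{refine} an interval $J$ with ratio $\gamma\in(0,1]$, scan it from the left and repeat the following. Let $N_c$ be the number of tokens of class $c$ in the part of $J$ already scanned. Cut off the longest possible interval that contains at most $\gamma N_c$ tokens of each class $c$, discarding it if it is empty. Then cut off the next token, if there is one, as a singleton.

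In every round but the last, some $N_c$ becomes positive or grows by a factor greater than $1+\gamma$. So $J$ is split into $O(|\cC|\log n/\gamma)$ blocks. The first of them is a singleton.

\begin{lemma}[Oblivious partition]\label{lem:oblivious}
Suppose that
\begin{itemize}
\item $H:=4mB|\cC|^2$, $\gamma_i:=\rho/H$ for $i<m$, and $\gamma_m:=\eta/(4H)$;
\item $\mathcal P_0=\{[n]\}$, and $\mathcal P_i$ is obtained by refining every block of $\mathcal P_{i-1}$ with ratio $\gamma_i$.
\end{itemize}
Then $\mathcal P_m$ is good for every $m$-layer model that is $B$-regular on $X$.
\end{lemma}
\begin{proof}
We show by induction on $i\ge1$ that each $I\in\mathcal P_i$ with $|I|\ge2$ satisfies
\begin{align}\label{eq:oblivious}
\sum_{t\in I}\sum_{c\in\cC}\sum_{e\in E_{\le i}}\alpha_{e,t}(c)\le H\gamma_i.
\end{align}
Let $J\in\mathcal P_{i-1}$ contain $I$, and let $t_0=\min J$. For $t\in J$ and every layer $j\le i-1$, we have
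\begin{align*}
\|y^j_t(c)-y^j_{t_0}(c)\|\le\Lambda\rho,\qquad\|y^j_t-y^j_{t_0}(c_t)\|\le2\Lambda\rho.
\end{align*}
This follows from Lemma~\ref{lem:path} and Eq.~\eqref{eq:oblivious} for $J$. For $i=1$ no induction hypothesis is needed, as probes at layer $0$ do not move.

Let $e\in E_{\le i}$ and $t\in I$. If $t'\in J$ has $c_{t'}=c_t$, then by Lemma~\ref{lem:local} both $\kappa_e(y_t(c),y_t)$ and $\kappa_e(y_t(c),y_{t'})$ are within a factor $2$ of $\kappa_e(y_{t_0}(c),y_{t_0}(c_t))$. There are $N_{c_t}\ge1$ such indices $t'$ before $I$, so $\alpha_{e,t}(c)\le4/N_{c_t}$. Each class $c'$ occurs at most $\gamma_iN_{c'}$ times in $I$, and hence $\sum_{t\in I}\alpha_{e,t}(c)\le4|\cC|\gamma_i$. Summing over $c$ and $e$ proves Eq.~\eqref{eq:oblivious}.

For $i=m$ we get $\alpha(I)\le\eta/4$, so $w(I)\le\eta$ by Lemma~\ref{lem:load}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distill}]
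Take the distilled text of $\mathcal P_m$. It does not depend on the model, and it is accurate by Lemmas~\ref{lem:oblivious} and \ref{lem:accuracy}. The number of blocks is
\begin{align*}
\prod_{i=1}^mO(|\cC|\log n/\gamma_i)\le(V_*B^m\log n)^{O(m)}\cdot2^\tau.
\end{align*}
Each has at most $2|\Gamma|^k$ nodes, so Fact~\ref{fac:size} gives the stated size. The $m$ refinements run simultaneously in one pass with $O(m|\cC|)$ counters, and the table of the current block is updated by Eq.~\eqref{eq:chen}. For $r=0$, each weight is an integer of magnitude at most $2^k\sum_{j\le k}\binom nj=n^{O(k)}$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\subsection{Size of a summary}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
The upper bound is Theorem~\ref{thm:distill}, since $V_*=V$ and $\log V\le\sqrt{\log V\log n}$. For the lower bound, let $n$ be large and put
\begin{align*}
v:=\min\{\lfloor V/2\rfloor-1,\lfloor n^{1/16}\rfloor\},\qquad
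j:=\Big\lfloor\tfrac12\sqrt{\log n/\log v}\Big\rfloor,\qquad
K:=\binom vj,\qquad p:=\Big\lfloor\frac n{3jK}\Big\rfloor.
\end{align*}
Then $2\le j\le\sqrt v$, $v^{j^2}\le n^{1/4}$ and $v^{j/2}\le K\le v^j$. In particular $K=2^{\Omega(\sqrt{\log V\log n})}$ and $p\ge n/(6jK)$.

{\bf The texts.} We use the symbols $\pm1,\dots,\pm v$, a blank and a star. Choose a bit $b_S$ for each $j$-subset $S$ of $[v]$. For each $S$ in turn, write $p$ copies of $+l$ for every $l\in S$, then a star if $b_S=1$ and a blank otherwise, and then $p$ copies of $-l$ for every $l\in S$. This uses $K(2jp+1)\le n$ tokens. Pad with blanks.

{\bf The models.} Embed $\pm l$ as $\pm$ the $l$-th unit vector of $\R^v$, and all other symbols as $0$. Use one head with zero scores, whose value is the embedding and whose output becomes $h$. For a $j$-subset $T$, take the loss $\theta\cdot{\bf1}[\text{star}]\prod_{l\in T}\sin h_l$, with the single weight $\theta=1$. Since $|\sin(a+\mathrm ib)|\le\exp(b^2/2)$, this loss is bounded by $4$ when $|\theta|\le2$ and $\|\mathrm{Im}\,h\|\le1$. By Cauchy's estimate, the model is $16$-regular.

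If the star of $S$ is at time $t$, then $h=(p/t){\bf1}_S$ there, and the product vanishes unless $S=T$. So $\partial L/\partial\theta=0$ if $b_T=0$. If $b_T=1$, then
\begin{align*}
\partial L/\partial\theta\ge(p/2n)^j\ge(12jK)^{-j}\ge v^{-2j^2}\ge n^{-1/2}>2\epsilon.
\end{align*}
A summary therefore determines all $K$ bits.
\end{proof}

\subsection{Resolving single positions}

The construction uses three known ideas. A causal head can recover the position from a start symbol \cite{kpr23}. Phases at several scales allow positional lookup with small weights (see, e.g., \cite{kds26}). One sharp head solves OV \cite{kwh23,ay25}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $2\le b\le n$ be an integer and $J:=(m-2)(r+1)$, and suppose that $N:=b^J\ge n$. Lowering $m$ or $r$ by one, while keeping $m\ge3$ and $r\ge0$, at most halves $J$. So we may assume $J\le2\log n$. We build a model that is $(b\log n)^{c_0}$-regular for an absolute constant $c_0$. This suffices: for $c=12c_0$, the choice $b=\min\{n,\lfloor B^{1/(2c_0)}\rfloor\}$ satisfies both $(b\log n)^{c_0}\le B$ and $b^J\ge n$.

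{\bf The text.} Let the two lists have $K=\lfloor n/\log^3n\rfloor$ vectors of dimension $D=\lceil\log^2n\rceil$. Write a start symbol $\mathtt S$. Write each vector of the first list in bits, followed by a marker $\mathtt K$. Do the same for the second list with the marker $\mathtt Q$. Pad with zeros to length $n$. The frequencies are $\omega_l=b^{-(m-2)l}$ for $l\in[r]$. The hidden vector keeps a one-hot copy of the symbol $a_t$.

{\bf Layers $1$ to $m-2$: phases.} We compute $\zeta_j:=\exp(2\pi\mathrm i(t-1)/b^j)$ for all $j\in[J]$, each stored as two real numbers. Layer $1$ has one head, which gives $\mathtt S$ score $\ln N$ and value $1$, and all other symbols score and value $0$. Its output is $o=N/(N+t-1)\in[1/2,1]$. The map $g_1$ writes $\zeta_J=\exp(2\pi\mathrm i/o)$, and $\zeta_{(m-2)l}=\exp(2\pi\mathrm iz_{t,l})$ for $l\in[r]$. Each of the next $m-3$ layers raises the $r+1$ newest phases to the power $b$. Since $\zeta_j^b=\zeta_{j-1}$, this yields all the phases.

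{\bf Layer $m-1$: copying.} Let $\beta:=4b^2\lceil\log n\rceil$. For $s\in[D]$, head $s$ has value ${\bf1}[a_{t'}=1]$ and score
\begin{align*}
\beta\sum_{j=1}^J\cos\big(2\pi(t-s-t')/b^j\big)
\end{align*}
from token $t$ to token $t'$. This is bilinear in their phases. Let $t$ be a marker and $t'\ne t-s$. Then $0<|t-s-t'|<b^J$, so there is a least $j\le J$ such that $b^j$ does not divide $t-s-t'$. For this $j$, the number $(t-s-t')/b^j$ is a nonzero multiple of $1/b$ modulo $1$, and the cosine is at most $1-8/b^2$. So head $s$ puts all but $n^{-7}$ of its attention on $t-s$. Let $f_t\in[0,1]^D$ collect the outputs. At a marker, $f_t$ is the preceding vector, reversed, up to $n^{-7}$ in each coordinate. Also $f_1=0$.

{\bf Layer $m$: matching.} One head has value ${\bf1}[a_{t'}\ne\mathtt S]$ and the bilinear score
\begin{align*}
-\beta\Big(\langle f_t,f_{t'}\rangle+{\bf1}[a_{t'}\ne\mathtt S]\cdot\big({\bf1}[a_t\ne\mathtt Q]+{\bf1}[a_{t'}\ne\mathtt K]-\tfrac12\big)\Big).
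\end{align*}
The start symbol has score $0$. An orthogonal pair with $a_t=\mathtt Q$ and $a_{t'}=\mathtt K$ has score at least $\beta/4$. Every other pair has score at most $-\beta/4$. So the output $o_t$ is within $n^{-3}$ of $1$ if $t$ is a $\mathtt Q$-marker with an orthogonal partner, and within $n^{-3}$ of $0$ otherwise. The per-token loss is $\theta o_t$, with the single weight $\theta=1$.

{\bf Regularity.} The dimension and the number of heads are $\log^{O(1)}n$. Each tokenwise map is assembled from linear and bilinear maps with coefficients $(b\log n)^{O(1)}$, the sine and cosine of $2\pi z$ and of $2\pi/o$, and the $b$-th power on the unit disc. These are holomorphic and bounded by $(b\log n)^{O(1)}$ within distance $1/(10b)$ of convex sets containing their base points. Cauchy's estimate gives the Lipschitz bound. Repeated squaring gives $P=\log^{O(1)}n$.

{\bf Proof of Part 1.} The derivative $\partial L/\partial\theta=\sum_to_t$ is within $n^{-2}$ of the number of vectors in the second list that have an orthogonal partner. Approximating it within $1/3$ decides OV. If $b^r\ge n$, rotary encoding with the frequencies $b^{-j}$ gives the copying scores directly, and only the last two layers are needed.

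{\bf Proof of Part 2.} For a set $U\subseteq\{0,1\}^{\lfloor\log K\rfloor}$, let the first list consist of the vectors $(u,{\bf1}-u)$ with $u\in U$, padded with zeros. Let the second list consist of the zero vector. Given $u'$, change the model by replacing $f_t$ on the query side of the last layer by the constant $({\bf1}-u',u')$, padded and reversed. This is orthogonal to $(u,{\bf1}-u)$ exactly when $u=u'$. So a summary determines $U$, and it needs $\Omega(K)$ bits.
\end{proof}

\section{Standard Transformers Are Regular}\label{app:standard}

\begin{lemma}[Standard transformers]\label{lem:standard}
Suppose that
\begin{itemize}
\item the model has residual connections, at most $d$ heads per layer, and rotary or sinusoidal encoding with $r\le d$ distinct frequencies;
\item LayerNorm or RMSNorm, with stabilizing constant $\varsigma\in(0,1]$, precedes each attention block, each MLP and the output layer;
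\item each MLP has one hidden layer of width $d^{O(1)}$, with GELU, SiLU, SwiGLU or tanh activation, and the loss is cross-entropy;
\item $\|\theta\|_\infty\le A$, where $A\ge1$.
\end{itemize}
Then the model is $B$-regular on every text, with $B=(2mdA\log V/\varsigma)^{O(1)}$, and $P=(mdV)^{O(1)}$.
\end{lemma}
\begin{proof}
Call a number moderate if it is at most $(2mdA\log V/\varsigma)^{O(1)}$. Before its learned gain is applied, a normalized real vector has norm at most $\sqrt d$. So all queries, keys, values, head outputs and MLP outputs of all probes have moderate norm. The residual stream is a sum of $O(m)$ moderate vectors. All base points thus lie in real balls of moderate radius.

Each tokenwise map is a composition of a constant number of the following maps.
\begin{itemize}
\item Linear and bilinear maps of moderate norm, where output logits are measured in $\ell_\infty$.
\item The functions $\sin(2\pi z_l)$ and $\cos(2\pi z_l)$.
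\item The function $(\varsigma+\frac1d\sum_lh_l^2)^{-1/2}$. The expression in parentheses has real part at least $\varsigma/2$ when $\|\mathrm{Im}\,h\|^2\le\varsigma/2$.
\item The activations, which are holomorphic and $O(1+|u|)$ on the strip $|\mathrm{Im}\,u|\le1$.
\item The function $\ln\sum_l\exp(u_l)$. When all $|\mathrm{Im}\,u_l|\le1$, the sum has real part at least $\cos(1)\sum_l|\exp(u_l)|$. So the function is holomorphic there, and bounded by $\|u\|_\infty+\ln V+O(1)$.
\end{itemize}
Each of these is holomorphic and moderately bounded within inverse-moderate distance of a real ball of moderate radius. That neighborhood is convex, so Cauchy's estimate gives a moderate Lipschitz constant on the neighborhood of half the width. These properties survive a constant number of compositions. The bound on $P$ is the usual cost of back-propagation for one token.
\end{proof}

\end{document}
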